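\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\xstit}{\mathsf{Xstit}}
\newcommand{\ldml}{\mathsf{G3Ldm}}
\newcommand{\tstitl}{\mathsf{G3Tstit}}
\newcommand{\xstitl}{\mathsf{G3Xstit}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\ov}{\overline}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\gate}[1]{\lceil #1\rceil}
\newcommand{\rl}[1]{(\mathsf{#1})}
\newcommand{\tm}{\mathrm{tm}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Terminating Proof Search and Optimal Bounds on Cut-free Derivations for Temporal STIT Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
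\titlerunning{Optimal Bounds on Cut-free Derivations for Temporal STIT Logics}
\institute{}
\maketitle

\begin{abstract}
Van Berkel and Lyon gave cut-free labelled calculi for the STIT logics $\ldm$, $\tstit$ and $\xstit$. For any fixed number $n\geq 2$ of agents, we give terminating proof search for all three calculi and determine how large their derivations must be. In the worst case, the least height of a derivation of a valid formula of length $m$ is singly exponential in $\Theta(m)$ for $\xstitl$, doubly exponential for $\ldml$, and fourfold exponential for $\tstitl$. The least size of a derivation tree is in each case one exponential greater. We also show that satisfiability in $\xstit$ is NEXPTIME-complete. For $\xstit$, independence of agents and its system of rules are taken in their standard reading.
\end{abstract}

\section{Introduction}

A machine that reasons about the choices of agents should be able to justify its conclusions, and a formal derivation is a justification that can be checked. To be useful in this role, a proof system needs more than completeness. The search for a derivation has to stop, and one wants to know how large the result may be.

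STIT logic \cite{BelPerXu01} describes choice by formulae $[i]\phi$, read as `agent $i$ sees to it that $\phi$'. Van Berkel and Lyon \cite{BerLyo19} gave sound and complete cut-free labelled calculi for three of its systems: the basic logic $\ldm$, Lorini's tense extension $\tstit$ \cite{Lor13}, and Broersen's next-state logic $\xstit$ \cite{Bro11}. Their completeness proofs use cut elimination or a possibly infinite reduction tree, and give no bound in terms of the formula proved. They proposed deciding $\tstit$ and $\xstit$ by proof search as future work.

Later work on proof search has treated the atemporal logics. Lyon and van Berkel obtained termination for one agent \cite{LyoBer19} and then, by loop checking, for several agents with deontic operators \cite{LyoBer24}; see also \cite{NegPav21}. On the semantic side, satisfiability in multi-agent $\ldm$ is NEXPTIME-complete \cite{BalHerTro08}, and Schwarzentruber \cite{Sch12} studied the complexity of extensions with groups or a next-time operator. Payette \cite{Pay14} proved decidability of a fragment of an Xstit logic by filtration. STIT logics with future operators over discrete time were shown decidable in \cite{BouLor18,RonDin25}. We know of no terminating search for the two temporal calculi of \cite{BerLyo19}, and of no matching bounds for any of the three.

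The aim of this paper is to give the three completeness theorems of \cite{BerLyo19} their optimal quantitative form. Fix the number $n\geq2$ of agents, and let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We give a terminating search for each calculus. We prove that, in the worst case over valid formulae of length at most $m$, the least height and the least size of a derivation tree are as follows:
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
 & $\ldml$ & $\tstitl$ & $\xstitl$\\ \hline
height & $\exp_2(\Theta(m))$ & $\exp_4(\Theta(m))$ & $\exp_1(\Theta(m))$\\
size & $\exp_3(\Theta(m))$ & $\exp_5(\Theta(m))$ & $\exp_2(\Theta(m))$
\end{tabular}
\end{center}
Our searches attain the upper bounds. The lower bounds need no complexity assumption and apply to every search strategy in these calculi. They are not bounds on the decision problems themselves. For $\xstit$, with independence read as in section \ref{sec:xsem}, we also prove that satisfiability is NEXPTIME-complete.

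Several ideas are borrowed. The model construction for $\tstit$ adapts the mosaic method for tense logics \cite{MarMikRey00,CalVigVol13}, with colours as in \cite{Rey07} and elimination as in \cite{Pra79}. The restarts in our search resemble backtracking in Coquand's game semantics \cite{Coq95}. The lower bounds use a Kripke-style forcing relation in which $\theta\vee\theta$ behaves like Nakano's `later' modality \cite{Nak00}. Independence of agents is used to build grids, as in \cite{BalHerTro08}.

Section \ref{sec:ldm} treats $\ldm$ and introduces the tools shared by the later sections. Section \ref{sec:tstit} treats $\tstit$, with one model construction deferred to the appendix. Section \ref{sec:xstit} treats $\xstit$, and section \ref{sec:concl} concludes.

\section{The Logic $\ldm$}\label{sec:ldm}

\subsection{Relational Semantics and Labelled Calculi}

We present $\ldm$ and $\tstit$ together. Throughout, $Ag=\{1,\dots,n\}$ with $n\geq2$, and implicit constants may depend on $n$.

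\begin{definition}[Languages]
Formulae are built from literals $p,\ov p$ by $\wedge$, $\vee$ and dual pairs of boxes and diamonds. The pairs of $\mathcal L_{\ldm}$ are $\Box,\Diamond$ and $[i],\dia i$ for $i\in Ag$. The language $\mathcal L_{\tstit}$ adds $[Ag],\dia{Ag}$, the future pair $\g,\f$, and the past pair $\h,\p$.
\end{definition}

The negation $\ov\phi$ is formed by dualizing, and $\phi\to\psi$ is $\ov\phi\vee\psi$. The \emph{length} of a formula is its number of occurrences of literals and operators.

\begin{definition}[Frames]
An \emph{$\ldm$-frame} is a non-empty set $W$ with equivalence relations $\R_\Box$ and $\R_i$ such that:
\begin{description}
\item[(C1)] $\R_i\subseteq\R_\Box$;
\item[(C2)] if $x_1,\dots,x_n$ are $\R_\Box$-equivalent, then $\bigcap_i\R_i(x_i)\neq\emptyset$.
\end{description}
A \emph{weak $\tstit$-frame} has in addition an equivalence relation $\R_{Ag}$ and a transitive serial relation $\R_\g$, also written $<$, with converse $\R_\h$, such that:
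\begin{description}
\item[(C3)] $\R_{Ag}\subseteq\bigcap_i\R_i$;
\item[(C4)] any two worlds after a given world are equal or comparable;
\item[(C5)] any two worlds before a given world are equal or comparable;
\item[(C6)] if $x<y$ and $\R_\Box yz$, then $\R_{Ag}xv$ and $v<z$ for some $v$;
\item[(C7)] $\R_\Box\cap\R_\g=\emptyset$.
\end{description}
It is a \emph{$\tstit$-frame} if equality holds in (C3). A model is a frame with a valuation, and each pair of modalities is interpreted over its relation in the usual way.
\end{definition}

A sequent is a multiset of relational atoms and labelled formulae. It is convenient to describe the rules of \cite{BerLyo19} from the side of a potential countermodel. We say that a label $x$ \emph{carries} $\psi$ if $x:\ov\psi$ occurs in the sequent. A \emph{refutation} of $\chi$ is a derivation of $x:\ov\chi$.

\begin{definition}[The Calculi $\ldml$ and $\tstitl$ \cite{BerLyo19}]
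A sequent is initial if some label carries both $p$ and $\ov p$. Read from conclusion to premises, the logical rules are as follows.
\begin{itemize}
\item A carried conjunction is replaced by both conjuncts.
\item A carried disjunction gives two premises, one for each disjunct.
\item (Witness.) A diamond formula carried by $x$, with relation $\R$ and argument $\psi$, is replaced by $\R xv$ and $v:\ov\psi$, where $v$ is fresh.
\item (Propagation.) If $x$ carries a box formula with relation $\R$ and argument $\psi$, and $\R xy$ is present, then $y:\ov\psi$ is added.
\end{itemize}
A relational rule $\Delta\Rightarrow\Delta'$ adds $\Delta'$ when $\Delta$ is present. The label $v$ is always fresh, and bars separate premises. The relational rules of $\ldml$ are, for $\alpha\in\{\Box\}\cup Ag$:
\begin{align*}
&\rl{refl}\ \Rightarrow\R_\alpha xx \qquad \rl{eucl}\ \R_\alpha xy,\R_\alpha xz\Rightarrow\R_\alpha yz \qquad \rl{br}\ \R_ixy\Rightarrow\R_\Box xy\\
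&\rl{IOA}\ \R_\Box xy_1,\dots,\R_\Box xy_n\Rightarrow\R_1y_1v,\dots,\R_ny_nv
\end{align*}
The calculus $\tstitl$ adds $\rl{refl}$ and $\rl{eucl}$ for $\R_{Ag}$ and $=$, and a rule $\rl{sub}$ that copies atoms and formulae along an equality. It also has the following rules, where $\alpha\in\{\g,\h\}$:
\begin{align*}
&\rl{agd}\ \R_{Ag}xy\Rightarrow\R_ixy \qquad \rl{trans}\ \R_\g xy,\R_\g yz\Rightarrow\R_\g xz\\
&\rl{ser}\ \Rightarrow\R_\g xv \qquad \rl{conv}\ \R_\g xy\Rightarrow\R_\h yx\ \text{ and }\ \R_\h xy\Rightarrow\R_\g yx\\
&\rl{conn}\ \R_\alpha xy,\R_\alpha xz\Rightarrow\R_\alpha yz\mid y=z\mid\R_\alpha zy\\
&\rl{ncuh}\ \R_\g xy,\R_\Box yz\Rightarrow\R_{Ag}xv,\R_\g vz\\
&\rl{irr}\ \R_\Box xy\Rightarrow\breve\R_\g xy \qquad \rl{comp}\ \Rightarrow\R_\g xy\mid\breve\R_\g xy
\end{align*}
Here $\breve\R_\g$ stands for the complement of $\R_\g$, and sequents containing both $\R_\g xy$ and $\breve\R_\g xy$ are initial. Contracted instances of relational rules are included.
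\end{definition}

Each relational rule expresses a frame condition, so the calculi are sound over $\ldm$-frames and weak $\tstit$-frames, respectively. In both calculi, derivability coincides with validity over $\tstit$-frames \cite{BerLyo19}. We use this last fact only to read `derivable' as `valid'.

Derivations are trees. The \emph{height} of a derivation is the greatest number of inferences on a branch, and its \emph{size} is its number of sequents. Since no rule has more than three premises, height $d$ implies size at most $3^{d+1}$.

\begin{lemma}\label{lem:aux}
Extend $\ldml$ and $\tstitl$ by letting every rule retain its principal formula. In $\tstitl$, also allow \emph{folding}: if $y$ carries $\psi$ and $\R_\g xy$ (resp.\ $\R_\h xy$) is present, let $x$ carry $\f\psi$ (resp.\ $\p\psi$). Every extended derivation can be converted into an ordinary one of no greater height.
\end{lemma}

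\begin{proof}
By \cite[Theorem 5]{BerLyo19}, all rules are height-preserving invertible, and contraction and substitution of labels are height-preserving admissible. We argue by induction on the derivation. For a retained principal formula, apply the ordinary rule and contract. The premise of a folding step has the form $\Gamma,\R_\g xy,y:\ov\psi,x:\g\ov\psi$. Invert the last formula, substitute $y$ for the new label, and contract twice. The past case is the same. \qed
\end{proof}

The searches for $\ldm$ and $\tstit$ use the extended rules, so nothing is ever removed from a sequent.

\subsection{A Terminating Proof Search for $\ldm$}

Fix a formula $\phi$ of length $m$ and put $\chi=\ov\phi$. The search maintains a finite structure of the following kind.

\begin{definition}[Tree Frames]
A \emph{tree frame} has a partially ordered set of \emph{moments}, in which the predecessors of each moment form a chain, and a set of \emph{histories}. Each history passes through a non-empty downward closed chain of moments, and each moment lies on a history. Distinct histories may have the same chain.

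The worlds are the pairs $(\mu,h)$ with $\mu$ on $h$. The relation $\R_\Box$ means `at the same moment', and $\R_\g$ means `later on the same history'. There are also equivalence relations $\R_{Ag}\subseteq\R_i\subseteq\R_\Box$ such that $(\mu,h)$ and $(\mu,h')$ are $\R_{Ag}$-related whenever $h$ and $h'$ share a moment later than $\mu$.
\end{definition}

A tree frame satisfies all conditions on weak $\tstit$-frames except possibly seriality and (C2). Its \emph{size} is its number of moments and histories. Our finite tree frames always have a least moment, the root. We write $F\subseteq F'$ if $F'$ only adds moments and histories, leaving order, incidence and relations among the old ones unchanged. For $\ldm$ there is a single moment, and everything concerning $Ag$ and time is omitted.

For each box subformula $O\psi$ of $\chi$, introduce a \emph{marker} $(O\psi)^\circ$. It records that $O\psi$ is in force at a world even if it is not carried there. A \emph{labelling} $\tau$ assigns to each world a set of subformulae of $\chi$ and markers. There are at most $T=4^m$ such sets. We write $\R_O$ for the relation of the box $O$.

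\begin{definition}[Saturation and Realization]
A labelling is \emph{saturated} if:
\begin{description}
\item[(S1)] each $\tau(x)$ has no complementary literals, and contains both conjuncts of its conjunctions, a disjunct of each of its disjunctions, and the markers of its box formulae;
\item[(S2)] if $(O\psi)^\circ\in\tau(x)$ and $\R_Oxy$, then $(O\psi)^\circ,\psi\in\tau(y)$;
\item[(S3)] if $\R_\g xy$, $\psi\in\tau(y)$ and $\f\psi$ is a subformula of $\chi$, then $\f\psi\in\tau(x)$; likewise for $\R_\h$ and $\p$.
\end{description}
A sequent \emph{realizes} $(F,\tau)$ if the worlds of $F$ are labels, the sequent contains all atoms $\R_Oxy$ true in $F$, and each $x$ carries the formulae in $\tau(x)$. In addition, for each $(O\psi)^\circ\in\tau(x)$, the formula $O\psi$ must be carried by $x$ or by a label $y$ with $\R_Oyx$ in the sequent.
\end{definition}

A realized labelling can be saturated by repairing violations one at a time. Use the propositional rules for (S1) and folding for (S3). For (S2), use propagation and the transitivity of $\R_O$, which is derivable in a bounded number of steps. Each repair enlarges the labelling. After $O(m)$ inferences per world, every branch is therefore closed or realizes a saturated labelling.

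\begin{definition}[Answering]
Let $F\subseteq F'$. We say that $(F',\tau')$ \emph{answers} $(F,\tau)$ if the following hold at every moment $\mu$ of $F$, where $C$ is the set of values of $\tau$ at $\mu$. A \emph{witness} for a diamond formula at $x$ is a suitably related world $y$ of $F'$ with its argument in $\tau'(y)$.
\begin{description}
\item[(A1)] For each $t\in C$, some world $x$ of $F$ at $\mu$ with $\tau(x)=t$ has witnesses for all $\Diamond$-, $\dia i$- and $\dia{Ag}$-formulae in $t$.
\item[(A2)] For all $t_1,\dots,t_n\in C$, there are worlds $x_i$ of $F$ at $\mu$ with $\tau(x_i)=t_i$, and a world $y$ of $F'$ with $\R_ix_iy$ for all $i$.
\item[(A3)] (For $\tstit$ only.) Every world $x$ of $F$ at $\mu$ has a later world in $F'$, and has witnesses for all $\f$- and $\p$-formulae in $\tau(x)$.
\end{description}
\end{definition}

\begin{lemma}[Expansion]\label{lem:exp}
Let a sequent realize a saturated $(F,\tau)$ of size $s$. One can build above it a search tree of height polynomial in $2^ms$, each open leaf of which realizes a saturated $(F',\tau')$ that answers $(F,\tau)$. Moreover, $F'$ has size at most $2^{O(m)}s$, and $\tau(x)\subseteq\tau'(x)$ for all $x$ in $F$.
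\end{lemma}

\begin{proof}
We treat $\ldm$ here and $\tstit$ in section \ref{sec:tsearch}. Choose one world for each value of $\tau$. Apply the witness rule to its diamond formulae, and apply $\rl{IOA}$ to each $n$-tuple of chosen worlds. This gives at most $mT+T^n$ new worlds. Put each into the equivalence classes that its rule requires, and into new classes for the remaining relations. The missing true atoms follow by $\rl{refl}$, $\rl{eucl}$ and $\rl{br}$. Finally, saturate. \qed
\end{proof}

Expansion may enlarge the labelling of an old world, and then its answer is out of date. Without cut we cannot settle the labelling in advance. The next lemma bounds the cost of starting again.

A \emph{chain of length $D$} is a sequence $F_0\subseteq\dots\subseteq F_D$ with a single saturated labelling $\tau$ of $F_D$, such that each $(F_{j+1},\tau)$ answers $(F_j,\tau)$. We also require that $F_0$ has one world $x_0$ and that $\chi\in\tau(x_0)$.

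\begin{lemma}[Restarts]\label{lem:restart}
For every $D\geq1$, one can build above $x_0:\phi$ a search tree of height $2^{O(mD^2)}$, each open leaf of which yields a chain of length $D$.
\end{lemma}

\begin{proof}
On each branch we keep a chain $F_0\subseteq\dots\subseteq F_j$ whose last member is realized. To begin, add the reflexive atoms for $x_0$ and saturate. While $j<D$, apply lemma \ref{lem:exp} to obtain $(F',\tau')$.

If $\tau'$ agrees with $\tau$ on $F_j$, append $F'$. Otherwise let $l$ be least such that they differ on $F_l$, and continue with $F_0,\dots,F_l$ and the restriction of $\tau'$. The discarded labels remain in the sequent. The result is again a chain. Indeed, saturation passes to subframes, the labelling of $F_0,\dots,F_{l-1}$ is unchanged, and enlarging that of $F_l$ destroys no witness.

Every frame that occurs has at most $Z=2^{O(mD)}$ worlds. Put $s_l=1+\sum_{x\in F_l}|\tau(x)|$ for $l\leq j$, and $s_l=0$ for $j<l\leq D$. Each step increases $(s_0,\dots,s_D)$ lexicographically. A branch therefore has at most $(2mZ+2)^{D+1}$ steps, each of height $2^{O(mD)}$. \qed
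\end{proof}

\begin{definition}[Types and Colours]
A \emph{type} is a set satisfying (S1) that contains $\psi$ whenever it contains $(O\psi)^\circ$ with $O\notin\{\g,\h\}$. Write $t\approx_\Box t'$ if $t$ and $t'$ have the same $\Box$-markers. Write $t\approx_it'$ if they have the same $\Box$- and $[i]$-markers, and $t\approx_{Ag}t'$ if they have the same non-temporal markers. A \emph{colour} is a non-empty set $C$ of $\approx_\Box$-equivalent types such that:
\begin{itemize}
\item if $t\in C$ contains $\Diamond\psi$, $\dia i\psi$ or $\dia{Ag}\psi$, then $\psi\in t'$ for some $t'\in C$ related to $t$ by $\approx_\Box$, $\approx_i$ or $\approx_{Ag}$, respectively;
\item for all $t_1,\dots,t_n\in C$, there is $t\in C$ with $t\approx_it_i$ for all $i$.
\end{itemize}
\end{definition}

In a chain, let $C_j(\mu)$ be the set of values of $\tau$ at the worlds of $F_j$ at $\mu$. These sets increase with $j$. By (S2), the values are types, and $\R_\alpha xy$ implies $\tau(x)\approx_\alpha\tau(y)$ for each non-temporal relation. Hence (A1) and (A2) give:
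\begin{equation}\label{eq:colour}
\text{if } C_j(\mu)=C_{j+1}(\mu),\text{ then } C_j(\mu)\text{ is a colour.}
\end{equation}

\begin{theorem}[Termination]\label{thm:ldmup}
For $\phi\in\mathcal L_{\ldm}$ of length $m$, proof search yields either a $\ldml$-derivation of height $\exp_2(O(m))$ and size $\exp_3(O(m))$, or a countermodel on an $\ldm$-frame.
\end{theorem}

\begin{proof}
Apply lemma \ref{lem:restart} with $D=T$. If all branches close, apply lemma \ref{lem:aux}. Otherwise we have a chain, and two consecutive sets among $C_0(\mu),\dots,C_T(\mu)$ are equal. By (\ref{eq:colour}), some colour $C$ has a type containing $\chi$. Take $C$ as the set of worlds, with relations $\approx_\Box$ and $\approx_i$, and make $p$ true at the types containing it. This is a model on an $\ldm$-frame. By induction on $\psi$, if $\psi\in t$ then $\psi$ is true at $t$. \qed
\end{proof}

\subsection{A Lower Bound for $\ldml$}

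A \emph{gate} is a formula $\gate\theta:=\theta\vee\theta$. It is equivalent to $\theta$, but a derivation must branch to use it. We show that a refutation is large if a contradiction can only be reached through many gates in succession.

\begin{definition}[Timed Models]
A \emph{timed model of duration $L$} is a model with a function $\tm:W\to\{0,\dots,L\}$. We require that each set $W_t=\{x\mid\tm(x)\leq t\}$ is closed under the relational rules with a fresh label: if such a rule applies to worlds of $W_t$, it has a witness in $W_t$. For $\tm(x)\leq t\leq L$, define $x\Vdash_t\psi$, read `$x$ forces $\psi$ at $t$', as follows.
\begin{itemize}
\item Literals, conjunctions, and disjunctions other than gates have their usual clauses.
\item $x\Vdash_t\gate\theta$ iff $t=L$ or $x\Vdash_{t+1}\theta$.
\item A diamond formula with argument $\psi$ is forced iff $y\Vdash_t\psi$ for some related $y\in W_t$.
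\item A box formula with argument $\psi$ is forced iff $y\Vdash_{\max(t,\tm(y))}\psi$ for every related $y\in W$.
\end{itemize}
\end{definition}

By induction on formulae, forcing persists as $t$ increases. It follows that any disjunction is forced if one of its disjuncts is. It also follows that a true diamond-free formula is forced whenever forcing is defined.

\begin{lemma}[Delay]\label{lem:delay}
If $x\Vdash_0\chi$ in a timed model of duration $L$, then every refutation of $\chi$ has height at least $L$ and size at least $2^L$.
\end{lemma}

\begin{proof}
Call a sequent \emph{$t$-forced} if some map $I$ from all labels to $W_t$ makes its atoms true and has $I(y)\Vdash_t\psi$ whenever $y$ carries $\psi$. We show by induction that a derivation of a $t$-forced sequent has height at least $L-t$ and at least $2^{L-t}$ leaves.

This is trivial for $t=L$, so let $t<L$. The sequent is not initial. If the last rule decomposes a gate, both premises are $(t+1)$-forced, by persistence. For every other rule, some premise is $t$-forced. Here a fresh label is interpreted by a witness in $W_t$, which exists by the diamond clause or by closure of $W_t$. In each case the induction hypothesis gives the claim. \qed
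\end{proof}

For both $\ldm$ and $\tstit$, time will count the steps of a depth-first tour. The \emph{tour of depth $\Lambda\geq1$} has as nodes the words $\sigma$ over $\{1,2\}$ of length at most $\Lambda$. Its events are $\inn(\sigma)$ for all $\sigma$, and $\out(\sigma)$ for $\sigma\neq\varepsilon$. We identify them with $0,\dots,L$, starting from $\inn(\varepsilon)=0$, so that:
\begin{description}
\item[(T1)] $\inn(\sigma)$ is followed by $\inn(\sigma1)$ if $|\sigma|<\Lambda$, and by $\out(\sigma)$ otherwise;
\item[(T2)] $\out(\sigma1)$ is followed by $\inn(\sigma2)$;
\item[(T3)] $\out(\sigma2)$ is followed by $\out(\sigma)$ if $\sigma\neq\varepsilon$, and is the last event otherwise.
\end{description}
Clearly $L\geq2^\Lambda$.

We read a vector of $k$ variables as a number below $2^k$. The comparisons $=$, $\neq$ and $<$ between vectors or constants are expressed by propositional formulae of length $O(k)$.

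\begin{theorem}[Optimality]\label{thm:ldmlow}
There are $\ldml$-derivable formulae of length $O(k)$ all of whose derivations have height $\exp_2(\Omega(k))$ and size $\exp_3(\Omega(k))$.
\end{theorem}

\begin{proof}
Let $k\geq2$. For $i\in\{1,2\}$, put $i'=3-i$. We use $k$-bit vectors $z^1,z^2$ and variables $c_i$ (call), $r_i$ (return) and $f$ (first child). Let $\theta_i$ be the conjunction of $[i]p\vee[i]\ov p$, for all $p$ in $z^i$, with
\begin{align}
c_i&\to z^i<z^{i'}\wedge\big(\gate{\dia i(c_{i'}\wedge f)}\vee\gate{\dia ir_i}\big),\label{eq:call}\\
r_i&\to[i]\Big(c_i\to\big(f\to\gate{\dia{i'}(c_i\wedge\ov f)}\big)\wedge\big(\ov f\to\gate{\dia{i'}r_{i'}}\big)\Big).\label{eq:ret}
\end{align}
Let $\chi=c_1\wedge[1]\ov{r_1}\wedge\Box(\theta_1\wedge\theta_2)$. We show that \textbf{(i)} $\chi$ has a refutation, and \textbf{(ii)} every refutation is large.

\textbf{(i)} Suppose $\chi$ holds at a world of an $\ldm$-frame. Within its $\R_\Box$-class, we show by induction on $z^i(x)$ that $x\models c_i$ implies $x\models\dia ir_i$. By (\ref{eq:call}), we may assume that some $y\in\R_i(x)$ satisfies $c_{i'}\wedge f$. Then $z^{i'}(y)<z^i(y)=z^i(x)$, so $y\models\dia{i'}r_{i'}$. By (\ref{eq:ret}) for $i'$, some $y'\in\R_i(y)=\R_i(x)$ satisfies $c_{i'}\wedge\ov f$. The same argument at $y'$ gives $y'\models\dia ir_i$, and hence $x\models\dia ir_i$.

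This contradicts $c_1\wedge[1]\ov{r_1}$. So $\chi$ has a refutation by theorem \ref{thm:ldmup}.

\textbf{(ii)} Take the tour of depth $\Lambda=2^k-2$. We use the following objects, each with a sort, a value and a time.
\begin{itemize}
\item A node $\sigma$ has sort 1 if $|\sigma|$ is even and sort 2 otherwise. Its value is $\Lambda-|\sigma|$ and its time is $\inn(\sigma)$.
\item For $\sigma\neq\varepsilon$, an object $\hat\sigma$ has the sort opposite to $\sigma$, value 0 and time $\out(\sigma)$.
\item An object $*$, regarded as the parent of $\varepsilon$, has sort 2, value $\Lambda+1$ and time 0.
\end{itemize}
A world consists of one object of each sort, and its time is the larger of their times. For $i=1,2$, the relation $\R_i$ is agreement in sort $i$, and $z^i$ is the value of the object of sort $i$. All other relations are universal. Each $W_t$ is a product, and is thus closed under $\rl{IOA}$.

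For $\sigma$ of sort $i$, make $c_i$ true at $\{\sigma,\mathrm{parent}(\sigma)\}$, together with $f$ if $\sigma$ ends in 1. Make $r_i$ true at $\{\sigma,\hat\sigma\}$. These variables are false elsewhere.

Formula (\ref{eq:call}) is forced at $\{\sigma,\mathrm{parent}(\sigma)\}$ at time $\inn(\sigma)$, because by (T1) one of its two gates has a witness at the next time. The only $c_i$-world that is $\R_i$-related to $\{\sigma,\hat\sigma\}$ is $\{\sigma,\mathrm{parent}(\sigma)\}$. Hence (\ref{eq:ret}) is forced at $\{\sigma,\hat\sigma\}$ at time $\out(\sigma)$, by (T2) and (T3). At all other worlds the antecedents are false. The remaining conjuncts are true and diamond-free. Thus $\{\varepsilon,*\}\Vdash_0\chi$, and lemma \ref{lem:delay} applies with $L\geq2^\Lambda$. \qed
\end{proof}

\section{The Logic $\tstit$}\label{sec:tstit}

\subsection{A Terminating Proof Search for $\tstit$}\label{sec:tsearch}

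We enlarge finite tree frames by three operations.
\begin{description}
\item[(a)] Add a history with last moment $\mu$. At each earlier moment, it joins the $\R_{Ag}$-class of the other histories through $\mu$.
\item[(b)] Prolong a history by a new last moment, which lies on no other history.
\item[(c)] Insert a moment immediately before $\mu$. It lies on exactly the histories through $\mu$, and its worlds form one $\R_{Ag}$-class.
\end{description}

\begin{proof}[of lemma \ref{lem:exp} for $\tstit$]
For (A1) and (A2), proceed at each moment $\mu$ of $F$ as for $\ldm$. A new label $v$ at $\mu$ also needs a past. Let $x_0<\dots<x_l$ be the worlds of an old history up to $\mu$, and put $v_l=v$. For $j=l,\dots,1$, apply $\rl{ncuh}$ to $\R_\g x_{j-1}x_j$ and $\R_\Box x_jv_j$. This gives a label $v_{j-1}$ with $\R_{Ag}x_{j-1}v_{j-1}$ and $\R_\g v_{j-1}v_j$, and so carries out (a).

For (A3), consider a history $h$ of $F$. For each $\f\psi$, apply the witness rule at the last world of $h$ in $F$ whose label set contains $\f\psi$, if there is one. Its witness serves all earlier worlds. Treat each $\p\psi$ at the first such world, and apply $\rl{ser}$ at the last world of $h$ in $F$. We perform these applications one at a time, and place each fresh label $v$ before continuing.

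To place $v$, compare it by $\rl{conn}$ with the current worlds of $h$, moving away from the world that produced it. There are three outcomes.
\begin{itemize}
\item We obtain $v=y$ for a world $y$. Then $\rl{sub}$ makes $y$ the required witness.
\item The label $v$ comes after all worlds of $h$. This is operation (b).
\item The label $v$ comes immediately before a world $y=(\mu,h)$. That is, we have $\R_\g vy$ and, unless $\mu$ is the root, $\R_\g y^-v$, where $y^-$ is the predecessor of $y$.
\end{itemize}
In the third case we carry out (c). For each other world $z$ at $\mu$, the rule $\rl{ncuh}$ gives $v_z$ with $\R_{Ag}vv_z$ and $\R_\g v_zz$. If $\mu$ is not the root, we also need $\R_\g z^-v_z$. Apply $\rl{ncuh}$ to $\R_\g y^-v$ and $\R_\Box vv_z$, obtaining $u$ with $\R_{Ag}y^-u$ and $\R_\g uv_z$. The labels $u$ and $z^-$ both precede $z$ and are $\R_\Box$-related. When we compare them by $\rl{conn}$, two premises therefore close by $\rl{conv}$ and $\rl{irr}$. The third contains $u=z^-$, and $\rl{sub}$ gives $\R_\g z^-v_z$.

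After each operation, the remaining true atoms follow by polynomially many applications of $\rl{refl}$, $\rl{eucl}$, $\rl{br}$, $\rl{agd}$, $\rl{trans}$ and $\rl{conv}$. In total we add at most $(mT+T^n)s$ histories and $(m+1)s$ moments. Finally, saturate. \qed
\end{proof}

It remains to show that a sufficiently long chain guarantees a model. For types, write $t\prec t'$ if $(\g\psi)^\circ\in t$ implies $(\g\psi)^\circ,\psi\in t'$, and $(\h\psi)^\circ\in t'$ implies $(\h\psi)^\circ,\psi\in t$. This relation is transitive.

\begin{definition}[Mosaics and Support]
A \emph{mosaic} is a triple $(C,\rho,C')$, where $C$ and $C'$ are colours and $\rho\subseteq C\times C'$ is contained in $\prec$. The range of $\rho$ must be $C'$, and its domain must lie in one $\approx_{Ag}$-class.

A set $\Sc$ of colours and mosaics \emph{supports} a colour $C$ if, for every $t\in C$:
\begin{description}
\item[(M1)] there are $(C,\rho,C')\in\Sc$ and $(t,t')\in\rho$, and for each $\f\psi\in t$ they can be chosen with $\psi\in t'$;
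\item[(M2)] for each $\p\psi\in t$, there are $(C',\rho,C)\in\Sc$ and $(t',t)\in\rho$ with $\psi\in t'$.
\end{description}
It supports a mosaic $(C,\rho,C')$ if $C,C'\in\Sc$ and:
\begin{description}
\item[(M3)] Let $(t,t')\in\rho$. Suppose that $\f\psi\in t$ and $\psi,\f\psi\notin t'$, or that $\p\psi\in t'$ and $\psi,\p\psi\notin t$. Then there are $(C,\rho_1,C''),(C'',\rho_2,C')\in\Sc$ with $\rho\subseteq\rho_1\circ\rho_2$, and a type $t''$ containing $\psi$ with $t\,\rho_1\,t''\,\rho_2\,t'$.
\end{description}
\end{definition}

Composition is written from left to right. Let $\Sc_0$ be the set of all colours and mosaics, and let $\Sc_{r+1}$ consist of the members of $\Sc_r$ that $\Sc_r$ supports. Put $K=|\Sc_0|\leq\exp_2(O(m))$. The sequence is decreasing, so $\Sc_K$ supports all its members.

\begin{lemma}\label{lem:model}
If a colour in $\Sc_K$ has a type containing $\chi$, then $\chi$ is satisfiable on a weak $\tstit$-frame.
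\end{lemma}

The proof is in appendix \ref{app:model}. Now fix a chain of length $D$. For moments $\mu<\nu$ of $F_j$, define
\begin{align*}
\rho_j(\mu,\nu)&=\{(\tau(\mu,h),\tau(\nu,h))\mid h\text{ is a history of }F_j\text{ through }\nu\},\\
M_j(\mu,\nu)&=(C_j(\mu),\rho_j(\mu,\nu),C_j(\nu)).
\end{align*}
All three components increase with $j$, so $M_j(\mu,\nu)$ changes at most $q=3T^2$ times. Put $d_r=(2q+2)^r$.

\begin{lemma}\label{lem:plateau}
Let $a+d_r\leq D$. If $C_j(\mu)$ or $M_j(\mu,\nu)$ is defined and constant for $a\leq j\leq a+d_r$, then its value belongs to $\Sc_r$.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$, the colour conditions follow from (\ref{eq:colour}). The conditions on $\rho$ follow from (S2) and the definition of a tree frame.

Suppose the value is constant on $[a,a+d_{r+1}]$. By the induction hypothesis it lies in $\Sc_r$, and so do its two colours if it is a mosaic. The interval $[a+1,a+d_{r+1}]$ contains $2q+1$ consecutive blocks of $d_r$ steps. Any two sequences $M_j(\cdot,\cdot)$ defined from $a+1$ onwards are both constant on one of these blocks. The induction hypothesis thus gives:
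\begin{center}
$(\ast)$\quad any two such sequences both lie in $\Sc_r$ at some $j\in[a+1,a+d_{r+1}]$.
\end{center}

Consider first a colour $C_a(\mu)$, and let $t=\tau(\mu,h)$ with $h$ in $F_a$. Each requirement in (M1) or (M2) has, by (A3), a witness $(\xi,h)$ in $F_{a+1}$. Applying $(\ast)$ to $M_j(\mu,\xi)$ or $M_j(\xi,\mu)$ gives the required mosaic, since $C_j(\mu)=C_a(\mu)$.

Consider next a mosaic $M_a(\mu,\nu)$. Let $(t,t')$ and $\psi$ be as in (M3), with $(t,t')$ given by a history $h$ of $F_a$. By (A3), there is a witness $(\xi,h)$ in $F_{a+1}$. The assumptions in (M3), together with (S3), force $\mu<\xi<\nu$. Apply $(\ast)$ to $M_j(\mu,\xi)$ and $M_j(\xi,\nu)$. The outer colours are those of $M_a(\mu,\nu)$. Every history through $\nu$ passes through $\xi$, so
\[
\rho_a(\mu,\nu)=\rho_j(\mu,\nu)\subseteq\rho_j(\mu,\xi)\circ\rho_j(\xi,\nu).
\]
Hence (M3) holds with $t''=\tau(\xi,h)$. \qed
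\end{proof}

\begin{theorem}[Termination]\label{thm:tup}
For $\phi\in\mathcal L_{\tstit}$ of length $m$, proof search terminates. It either yields a $\tstitl$-derivation of height $\exp_4(O(m))$ and size $\exp_5(O(m))$, or shows that $\phi$ has a countermodel on a weak $\tstit$-frame and is therefore underivable.
\end{theorem}

\begin{proof}
Apply lemma \ref{lem:restart} with $D=d_{K+1}\leq\exp_3(O(m))$. If all branches close, apply lemma \ref{lem:aux}. Otherwise we have a chain. Let $\mu$ be the moment of $x_0$. The set $C_j(\mu)$ changes at most $T$ times, so it is constant on some block of $d_K$ steps. Its value there contains $\tau(x_0)$, and lies in $\Sc_K$ by lemma \ref{lem:plateau}. Now apply lemma \ref{lem:model}. \qed
\end{proof}

\subsection{A Lower Bound for $\tstitl$}

In theorem \ref{thm:ldmlow}, the recursion was controlled by a decreasing $k$-bit counter. We now replace the counter by a word stored in the past of a moment. This allows triply exponentially many decreasing steps.

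Call a word over $\{0,\dots,2^k-1\}$ a \emph{ruler word} if a larger letter occurs between any two occurrences of the same letter. The largest letter occurs at most once in such a word. The number $N_a$ of ruler words over $a$ letters therefore satisfies $N_0=1$ and $N_{a+1}=N_a+N_a^2$. It is finite, and $N_a\geq\exp_2(a-1)$ for $a\geq1$. The order that we put on these words is a variant of the Kleene--Brouwer order.

Let $k\geq3$ and $Q=2^k-1$. We use $k$-bit vectors $\ell$ and $\beta$ for the \emph{letter} and the \emph{bound} of a moment, and vectors $g,g'$ for two registers of a history. The variable $e$ marks a call, $a_1$ and $a_2$ start its two subcalls, and $r$ marks a return. Write $\g^+\psi=\psi\wedge\g\psi$, $\h^+\psi=\psi\wedge\h\psi$ and $\mathsf A\psi=\h\psi\wedge\psi\wedge\g\psi$. Define
\begin{align*}
\mathit{Push}={}& g<\beta\ \wedge\ \f(e\wedge\ell=g\wedge\g\ov e)\ \wedge\ \g(\f e\to\ell=g)\\
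&\wedge\ \h^+\big(\ell=g\to\f(\ell>g\wedge\f e)\big),\\
\mathit{Pop}={}& \ell=g'\ \wedge\ g\neq g'\ \wedge\ g\neq Q\ \wedge\ \p(e\wedge\ell=g\wedge\beta=g')\\
&\wedge\ \h\big(\p e\to(\ell=g\vee\ell=g')\big).
\end{align*}
Let $\theta$ be the conjunction of:
\begin{description}
\item[(B1)] $\Box p\vee\Box\ov p$ for $p$ in $\ell,\beta$, and $\mathsf Ap\vee\mathsf A\ov p$ for $p$ in $g,g'$;
\item[(B2)] $e\to(\gate{\Diamond a_1}\vee\gate{\Diamond r})$;
\item[(B3)] $(a_1\vee a_2)\to(\mathit{Push}\vee\mathit{Pop})$;
\item[(B4)] $r\to\Box\big(e\to\mathsf A((a_1\to\gate{\Diamond a_2})\wedge(a_2\to\gate{\Diamond r}))\big)$.
\end{description}
Finally, let $\chi_k=e\wedge\Box\ov r\wedge\Box\h^+(\ell=Q)\wedge\Box\g^+\theta$. Its length is $O(k)$.

\begin{lemma}\label{lem:unsat}
The formula $\chi_k$ is unsatisfiable on weak $\tstit$-frames.
\end{lemma}

\begin{proof}
Suppose $x_0\models\chi_k$. Let $U$ be the set of worlds at or after a world of $\R_\Box(x_0)$. Then $\theta$ holds throughout $U$. The set $U$ is closed under $\R_\g$ and, by (C6), under $\R_\Box$. By (C5), a world outside $U$ that precedes a world of $U$ precedes a world of $\R_\Box(x_0)$, and so has letter $Q$.

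For $x\in U$, divide the chain $\{y\mid y\leq x\}$ into \emph{blocks}, the maximal intervals on which $\ell$ is constant. Call $x$ \emph{good} if there are finitely many blocks and their letters form a ruler word $w(x)$. The \emph{key} of a good world is the sequence $w(x)$ followed by $\beta(x)-\frac12$. There are finitely many keys, and we order them lexicographically. The world $x_0$ is good.

If $x$ is good and $\R_\Box xy$, then $y$ is good and has the same key. Indeed, by (C6) each world before $x$ is $\R_\Box$-related to a world before $y$, and conversely. This world is unique by (C5) and (C7), and a further use of (C6) shows that the correspondence preserves order. It preserves letters by (B1) inside $U$, and outside $U$ both letters are $Q$.

Next, let $x$ be good and satisfy $\mathit{Push}\vee\mathit{Pop}$. We claim that some good $x'$ comparable with $x$ satisfies $e$ and has a smaller key. By (B1), the registers are constant on the worlds comparable with $x$.

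For $\mathit{Push}$, let $x'>x$ satisfy $e\wedge\ell=g\wedge\g\ov e$. All of $(x,x']$ has letter $g$. Each $y\leq x$ with letter $g$ is followed by a world with a larger letter that satisfies $\f e$. That world lies before $x'$, since $x'\models\g\ov e$, and hence at or before $x$. So $\ell(x)\neq g$, and $w(x')=w(x)g$ is a ruler word. The key decreases because $g<\beta(x)$.

For $\mathit{Pop}$, let $x'<x$ satisfy $e\wedge\ell=g\wedge\beta=g'$. Since $g\neq Q$, we have $x'\in U$. All letters in $(x',x]$ are $g$ or $g'$, and $\ell(x)=g'\neq g$. So $w(x')g'$ is a prefix of $w(x)$. Thus $x'$ is good, and the key decreases because $\beta(x')=g'$.

We now show, by induction on the key, that every good $x$ with $x\models e$ satisfies $\Diamond r$. By (B2), we may assume that some $y\in\R_\Box(x)$ satisfies $a_1$. By (B3), the claim and the induction hypothesis, some $y'\in U$ comparable with $y$ satisfies $e\wedge\Diamond r$. Then (B4) gives $y\models\Diamond a_2$. The same argument at a world of $\R_\Box(x)$ satisfying $a_2$ gives $\Diamond r$. For $x=x_0$, this contradicts $\Box\ov r$. \qed
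\end{proof}

\begin{lemma}\label{lem:slow}
The formula $\chi_k$ is forced at time 0 in a timed model of duration at least $\exp_4(k-1)$.
\end{lemma}

\begin{proof}
Consider the words $Q\,(Q{-}1)\,v$, where $v$ is a ruler word over $\{0,\dots,Q-2\}$. They are ruler words and form a tree under the prefix order. We define a sequence of pairs $(u_j,\beta_j)$, $0\leq j\leq\Lambda$. Begin with $(Q,Q)$ and descend to the root of this tree. Then traverse the tree depth first, visiting children in decreasing order of their last letter. Set the bound to $Q$ after a descent, and to $a$ after returning from $ua$ to $u$. Each step is of one of two kinds:
\begin{itemize}
\item a \emph{push}, where $u_{j+1}=u_ja$ and $a<\beta_j$;
\item a \emph{pop}, where $u_j=u_{j+1}a$, $\beta_{j+1}=a$, and $u_{j+1}$ does not end in $Q$.
\end{itemize}
Moreover, $\Lambda\geq N_{Q-1}\geq\exp_3(k-1)$.

We build a tree frame along the tour of depth $\Lambda$. At the event $\inn(\sigma)$, we create a history $h_\sigma$ and a moment $\mu_\sigma$. This moment gets the last letter of $u_{|\sigma|}$ and the bound $\beta_{|\sigma|}$, and its word will be $u_{|\sigma|}$. We start with the root $\mu_\varepsilon$ on $h_\varepsilon$. At $\inn(\sigma i)$, with $j=|\sigma|$, there are two cases.
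\begin{itemize}
\item The step from $j$ to $j+1$ pushes $a$. Make $\mu_{\sigma i}$ a new immediate successor of $\mu_\sigma$. Let $h_{\sigma i}$ end at $\mu_{\sigma i}$, and set its register $g$ to $a$.
\item The step pops $a$. Let $\nu$ be the last moment before $\mu_\sigma$ with word $u_{j+1}$; it is not the root. Insert $\mu_{\sigma i}$ immediately before $\nu$, as in (c). Let $h_{\sigma i}$ end at $\mu_\sigma$, with $g=\ell(\nu)$ and $g'=a$.
\end{itemize}
An inserted moment has the same letter as the moment $\nu$ just after it, so insertions only lengthen blocks. They change neither the word of an existing moment nor the set of letters in an interval $(\mu,\mu']$ with existing endpoints. In particular, each $\mu_\sigma$ has the intended word.

At $\out(\sigma)$, add a history $h'_\sigma$ ending at $\mu_\sigma$. After the tour, prolong each history by an infinite sequence of moments that lie on no other history. All unspecified vectors are 0. Put $\R_i=\R_{Ag}=\R_\Box$, which gives a $\tstit$-frame. Make $e$ true exactly at the worlds $(\mu_\sigma,h_\sigma)$, $a_i$ exactly at the worlds $(\mu_\sigma,h_{\sigma i})$, and $r$ exactly at the worlds $(\mu_\sigma,h'_\sigma)$.

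The time of a moment or history is the event that created it, and the moments added after the tour have the time of their history. Let $\tm(\mu,h)$ be the larger of the times of $\mu$ and $h$. Each $W_t$ is closed under $\rl{ser}$ because of the added moments, and trivially under $\rl{IOA}$. For $\rl{ncuh}$ applied to $(\mu,h)$, $(\nu,h)$ and $(\nu,h')$, the witness $(\mu,h')$ lies in $W_t$.

We check that every world forces $\theta$ at its own time. Formula (B1) is true and diamond-free. For the others, we need only consider worlds where the antecedent holds.

(B2) is forced at $(\mu_\sigma,h_\sigma)$ at time $\inn(\sigma)$, by (T1).

For (B4), consider $(\mu_{\sigma i},h'_{\sigma i})$ at time $\out(\sigma i)$. The only $e$-world at this moment lies on $h_{\sigma i}$. The only world of that history satisfying $a_1\vee a_2$ is $(\mu_\sigma,h_{\sigma i})$, and it satisfies just $a_i$. Its gate is forced by (T2) or (T3).

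For (B3), consider $(\mu_\sigma,h_{\sigma i})$ at time $t=\inn(\sigma i)$. Choose $\mathit{Push}$ or $\mathit{Pop}$ according to the step. Its diamond-free conjuncts are true by construction. Its conjunct beginning with $\f$ or $\p$ has the witness $(\mu_{\sigma i},h_{\sigma i})$, of time $t$. There remains the last conjunct of $\mathit{Push}$. Since $u_{|\sigma|}g$ is a ruler word, any block with letter $g$ up to $\mu_\sigma$ is followed, still up to $\mu_\sigma$, by a block with a larger letter. That block contains a moment of time at most $t$, because insertions create no blocks. The world of $h_{\sigma i}$ at this moment forces $\ell>g\wedge\f e$ at $t$, as required.

The first three conjuncts of $\chi_k$ are diamond-free and true at $(\mu_\varepsilon,h_\varepsilon)$. So this world forces $\chi_k$ at time 0. The duration is at least $2^\Lambda$. \qed
\end{proof}

\begin{theorem}[Optimality]
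There are $\tstitl$-derivable formulae of length $O(k)$, without agent operators, all of whose derivations have height $\exp_4(\Omega(k))$ and size $\exp_5(\Omega(k))$.
\end{theorem}

\begin{proof}
The formula $\ov{\chi_k}$ is derivable by lemma \ref{lem:unsat} and theorem \ref{thm:tup}. The bounds follow from lemmas \ref{lem:delay} and \ref{lem:slow}. \qed
\end{proof}

\section{The Logic $\xstit$}\label{sec:xstit}

\subsection{Relational Semantics and Labelled Calculus for $\xstit$}\label{sec:xsem}

The language $\mathcal L_{\xstit}$ has the pair $\Box,\Diamond$, and the \emph{next-state} pairs $[X],\dia X$ and $[A]^x,\dia A^x$ for $A\subseteq Ag$.

\begin{definition}[$\xstit$-Frames]
An \emph{$\xstit$-frame} is a non-empty set with an equivalence relation $\R_\Box$, the graph $\R_X$ of a total function $s$, and relations $\R_A$ such that:
\begin{description}
\item[(i)] $\R_\emptyset=\R_\Box\circ\R_X$ and $\R_{Ag}=\R_X\circ\R_\Box$;
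\item[(ii)] $\R_A\subseteq\R_B$ whenever $B\subseteq A$;
\item[(iii)] if $A\cap B=\emptyset$ and $\R_\Box yz$, then some $v\in\R_\Box(y)$ has $\R_A(v)\subseteq\R_A(y)$ and $\R_B(v)\subseteq\R_B(z)$.
\end{description}
\end{definition}

In (iii), one world $v$ serves for all successors. The corresponding formula printed in \cite{BerLyo19} quantifies the successors before $v$. We use the order that the independence axiom requires and that the rules of \cite{BerLyo19} express.

\begin{definition}[The Calculus $\xstitl$ \cite{BerLyo19}]
The calculus has the initial sequents for literals, the logical rules for its language, $\rl{refl}$ and $\rl{eucl}$ for $\R_\Box$ and $=$, the rule $\rl{sub}$, and:
\begin{align*}
&\rl{ser}\ \Rightarrow\R_Xxv && \rl{det}\ \R_Xxy,\R_Xxz\Rightarrow y=z\\
&\rl{Eff\emptyset}\ \R_\Box xy,\R_Xyz\Rightarrow\R_\emptyset xz && \rl{\emptyset Eff}\ \R_\emptyset xz\Rightarrow\R_\Box xv,\R_Xvz\\
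&\rl{EffAg}\ \R_Xxy,\R_\Box yz\Rightarrow\R_{Ag}xz && \rl{AgEff}\ \R_{Ag}xz\Rightarrow\R_Xxv,\R_\Box vz\\
&\rl{mon}\ \R_Axy\Rightarrow\R_Bxy\quad(B\subseteq A) && \rl{E}\ \R_\Box xy,\R_\Box xz\Rightarrow\R_\Box xv
\end{align*}
An application of $\rl E$ selects disjoint groups $A,B$. Above it, and for its labels $v,y,z$, one may use the rules $\rl U$: $\R_Avu\Rightarrow\R_Ayu$ and $\R_Bvu\Rightarrow\R_Bzu$.
\end{definition}

We read $\rl E$ and $\rl U$ as a system of rules in the standard sense of \cite{Neg16}. Thus the rules $\rl U$ may be used any number of times, and need not be paired on separate branches as they are in the description in \cite{BerLyo19}. The calculus is sound over $\xstit$-frames.

Lemma \ref{lem:delay} holds for $\xstitl$ as well. In a timed model, a witness for $\rl E$ must satisfy the inclusions in (iii). In the proof, we require $I$ to satisfy these inclusions for each application of $\rl E$ below the sequent. The rules $\rl U$ then add only true atoms.

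\subsection{A Terminating Proof Search for $\xstit$}

Here no restarts are needed, because a requirement that has been met stays met.

\begin{theorem}[Termination]\label{thm:xup}
For $\phi\in\mathcal L_{\xstit}$ of length $m$, proof search yields either a $\xstitl$-derivation of height $2^{O(m)}$ and size $\exp_2(O(m))$, or a countermodel with $2^{O(m)}$ worlds.
\end{theorem}

\begin{proof}
We describe \textbf{(i)} the search, \textbf{(ii)} its cost, and \textbf{(iii)} the countermodel.

\textbf{(i)} On each branch we keep a finite tree of moments with levels $0,\dots,m$, and histories that meet every level. The worlds are labels, and $s(x)$ is the next world on the history of $x$. The sequent contains the atoms $\R_Xx\,s(x)$ and all $\R_\Box$-atoms within each moment. Initially there is one history, obtained from $x_0:\phi$ by $\rl{ser}$. Let $\lambda(x)$ be the set of formulae that $x$ has carried so far.

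Let $\leadsto$ be the least reflexive transitive relation with $(x,A)\leadsto(x,B)$ for $B\subseteq A$, and with $(v,A)\leadsto(y,A)$ and $(v,B)\leadsto(z,B)$ for each application of $\rl E$. Put
\[
\Phi_A(x)=\{\psi\mid (x,A)\leadsto(y,B)\text{ and }[B]^x\psi\in\lambda(y)\text{ for some }y,B\}.
\]
If $\R_Axu$ is present, then $\rl{mon}$, $\rl U$ and propagation make $u$ carry all of $\Phi_A(x)$. This takes polynomially many steps in $m$ and the number of worlds.

To \emph{saturate}, decompose conjunctions and disjunctions, and propagate $\Box$-formulae within moments. Pass the arguments of $[X]$- and $\dia X$-formulae from $x$ to $s(x)$; for $\dia X$, use the witness rule, $\rl{det}$ and $\rl{sub}$. Pass $\Phi_\emptyset(x)$ to $s(y)$ for every $y$ at the moment of $x$, and pass $\Phi_{Ag}(x)$ to the whole moment of $s(x)$. For $A\neq Ag$, pass $\Phi_A(x)$ to every witness already created for a $\dia A^x$-formula at $x$. We perform only steps that enlarge $\lambda$, and close a branch as soon as it is initial.

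A moment $\mu$ has three kinds of \emph{demand}.
\begin{description}
\item[(X1)] A formula $\psi$, where $\Diamond\psi\in\lambda(x)$ with $x$ at $\mu$, or $\dia{Ag}^x\psi\in\lambda(x)$ with $s(x)$ at $\mu$. It is met if $\psi\in\lambda(v)$ for some $v$ at $\mu$.
\item[(X2)] A set $\Phi_A(x)\cup\{\psi\}$, where $x$ is at $\mu$, $A\neq Ag$ and $\dia A^x\psi\in\lambda(x)$. It is met if it is included in $\lambda(s(v))$ for some $v$ at $\mu$.
\item[(X3)] A tuple $(A,\Phi_A(y),B,\Phi_B(z))$, where $y,z$ are at $\mu$ and $A,B$ are disjoint and non-empty. It is met if its two sets are included in $\Phi_A(v)$ and $\Phi_B(v)$, respectively, for some $v$ at $\mu$.
\end{description}
After saturating, choose an unmet demand and create a label $v$ at $\mu$ that meets it. For (X1), use the witness rule, followed in the case of $\dia{Ag}^x$ by $\rl{AgEff}$, $\rl{det}$ and $\rl{sub}$. For (X2), use the witness rule, $\rl{mon}$ and $\rl{\emptyset Eff}$, and take the witness as $s(v)$. For (X3), use $\rl E$.

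Extend $v$ to a history. Its later worlds lie in new moments, and the missing ones come from $\rl{ser}$. For the earlier worlds, take $x$ with $s(x)$ at $\mu$. The rules $\rl{EffAg}$, $\rl{mon}$ and $\rl{\emptyset Eff}$ give a predecessor of $v$ at the moment of $x$, and we repeat this down to the root. Then saturate again and continue. A diamond formula that already has its witness gives no unmet demand, so no formula is needed after a rule has removed it.

\textbf{(ii)} Let $m_j$ be the number of occurrences of subformulae of $\ov\phi$ under exactly $j$ next-state operators. Then $\sum_jm_j=m$, and $m_j=0$ for $j\geq m$. Only these subformulae reach level $j$. A moment of level $j$ therefore has at most
\[
e_j=m_j+2^{m_{j+1}}+3^n4^{m_{j+1}}
\]
possible demands. Each is treated at most once, since $\lambda$ and $\Phi$ only grow. The moment thus has at most $1+e_j$ immediate successors. As $\prod_{j\leq m}(1+e_j)=2^{O(m)}$, there are $2^{O(m)}$ moments, histories and worlds. Each new history and each enlargement of $\lambda$ costs polynomially many inferences, so every branch has length $2^{O(m)}$.

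\textbf{(iii)} Suppose a branch ends open, with all demands met. Put $s(x)=x$ at level $m$, where $\lambda$ is empty. Let $\R_\Box$ mean `at the same moment', and define $\R_\emptyset$ and $\R_{Ag}$ by frame condition (i). Then $\R_{Ag}\subseteq\R_\emptyset$, because every history through a moment passes through its parent. For $A\neq Ag$, put
\[
\R_A(x)=\{u\in\R_\emptyset(x)\mid\Phi_A(x)\subseteq\lambda(u)\}.
\]
By saturation, this agrees with the definition of $\R_\emptyset$. Frame condition (ii) follows from saturation and the monotonicity of $\Phi_A$ in $A$. Frame condition (iii) follows from (X3) if both groups are non-empty. If $A=\emptyset$, take $v=z$, and if $B=\emptyset$, take $v=y$.

Make $p$ true where it belongs to $\lambda$. By induction, every formula in $\lambda(x)$ is true at $x$. For $\Diamond$ and $\dia A^x$, use (X1) and (X2). For the other operators, use saturation and the definition of $\R_A$. \qed
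\end{proof}

\subsection{Lower Bounds for $\xstitl$ and $\xstit$}

We abbreviate the groups $\{1\},\{2\}$ by $1,2$. For vectors $\bu,\bv$, let $\mathit{Ctrl}$ be the conjunction of $[1]^xp\vee[1]^x\ov p$ for $p$ in $\bu$ and $[2]^xp\vee[2]^x\ov p$ for $p$ in $\bv$. In every frame, $s(x)\in\R_A(x)\subseteq\R_\emptyset(x)$. So if $x\models\mathit{Ctrl}$, then $\bu$ has the value $\bu(s(x))$ throughout $\R_1(x)$, and $\bv$ has the value $\bv(s(x))$ throughout $\R_2(x)$.

The \emph{grid} over a non-empty set $J$ of values has one moment $J\times J$ and singleton moments $\{(a,b)'\}$ for $a,b\in J$. The function $s$ sends both $(a,b)$ and $(a,b)'$ to $(a,b)'$, where $\bu=a$ and $\bv=b$. Put $\R_A((a,b)')=\{(a,b)'\}$ and
\[
\R_A((a,b))=\{(c,d)'\mid c=a\text{ if }1\in A,\text{ and }d=b\text{ if }2\in A\}.
\]
This is an $\xstit$-frame. For condition (iii), take the coordinates belonging to $A$ from $y$ and the others from $z$. The formula $\mathit{Ctrl}$ holds everywhere.

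\begin{theorem}[Optimality]
There are $\xstitl$-derivable formulae of length $O(k)$ all of whose derivations have height $2^{\Omega(k)}$ and size $\exp_2(\Omega(k))$.
\end{theorem}

\begin{proof}
For $k$-bit vectors, let $\chi=\Box\big(\mathit{Ctrl}\wedge\dia1^x(\bv=\bu)\wedge\gate{\dia2^x(\bu>\bv)}\big)$. Suppose $x\models\chi$. For each $y\in\R_\emptyset(x)$, there are then $y',y''\in\R_\emptyset(x)$ with $\bu(y'')>\bv(y')=\bu(y)$. This is impossible when $\bu(y)$ is maximal. So $\chi$ has a refutation by theorem \ref{thm:xup}.

Take the grid over $\{0,\dots,L\}$ with $L=2^k-1$, and give $(a,b)$ and $(a,b)'$ the time $\max(a,b)$. Each $W_t$ is a subgrid, and is closed under the relational rules. At $(a,b)$, the first diamond has the witness $(a,a)'$. If $\max(a,b)<L$, the gate has the witness $(b+1,b)'$ at the next time. Hence $(0,0)\Vdash_0\chi$, and lemma \ref{lem:delay} applies. \qed
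\end{proof}

\begin{theorem}[Complexity]
For each fixed $n\geq2$, satisfiability over $\xstit$-frames is NEXPTIME-complete.
\end{theorem}

\begin{proof}
By soundness and theorem \ref{thm:xup}, a satisfiable formula has a model of exponential size, which can be guessed and checked.

For hardness, we use the following NEXPTIME-complete problem \cite{Emd97}. Given tile types with horizontal and vertical constraints, and an initial row of $k$ tiles, decide whether the row extends to a tiling of the $2^k\times2^k$ square. Let $\bu$ and $\bv$ each code a position, as a number below $4^k$, together with a tile. A propositional formula $\delta(\bu,\bv)$ of polynomial length says that both tile codes are legal, respect the initial row, and are compatible if the positions are adjacent. Consider
\[
\Box\big(\mathit{Ctrl}\wedge\dia1^x(\bv=\bu)\wedge\dia2^x(\mathrm{pos}(\bu)=\mathrm{pos}(\bv)+1\bmod4^k)\wedge[X]\delta\big).
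\]
If a tiling exists, this formula holds in the grid over its position--tile pairs.

Conversely, suppose the formula holds at $x$. Let $J$ be the set of values of $\bu$ on $\R_\emptyset(x)$. By the first diamond, each member of $J$ is also a value of $\bv$ there. By the second, every position therefore occurs in $J$. For $c,d\in J$, choose $y,z\in\R_\Box(x)$ with $\bu(s(y))=c$ and $\bv(s(z))=d$. Condition (iii) gives $v\in\R_\Box(x)$ with $s(v)\in\R_1(y)\cap\R_2(z)$, so $\delta(c,d)$ holds. Choosing one member of $J$ for each position yields a tiling. \qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For every fixed number $n\geq2$ of agents, we have given terminating proof search for $\ldml$, $\tstitl$ and $\xstitl$, with matching bounds on the height and size of derivation trees. In particular, a formula derivable with cuts has a cut-free derivation whose size is elementary in the length of the formula, whatever cuts were used.

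We see two directions for further work. First, the lower bounds for $\ldml$ and $\tstitl$ exploit the fact that a diamond formula cannot be used until it has been propagated to a label. Cuts on subformulae remove this obstacle, and it would be useful to know the optimal bounds when they are allowed. Second, our size bounds count the nodes of a tree. The height bounds remain valid when identical subderivations are shared, but we have not determined the optimal size in that setting.

\appendix

\section{A Model from Mosaics}\label{app:model}

We prove lemma \ref{lem:model}. A \emph{network} is a finite rooted tree of moments with histories, together with the following data:
\begin{itemize}
\item a colour $c(\mu)\in\Sc_K$ for each moment $\mu$;
\item a type $\tau(\mu,h)\in c(\mu)$ for each world;
\item for each moment $\nu$ with parent $\mu$, a mosaic $(c(\mu),\rho,c(\nu))\in\Sc_K$ such that $(\tau(\mu,h),\tau(\nu,h))\in\rho$ for every $h$ through $\nu$.
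\end{itemize}
Start with one world, carrying the given colour and a type that contains $\chi$. We repair four kinds of defect by the operations (a)--(c) of section \ref{sec:tsearch}, ignoring the equivalence classes for now.

\begin{enumerate}
\item \emph{A type in $c(\mu)$ belongs to no world at $\mu$.} Add a history ending at $\mu$ with this type. Choose its earlier types backwards, which is possible because each $\rho$ has full range.

\item \emph{A world is last on its history.} Prolong the history, using a mosaic and a type given by (M1).

\item \emph{A formula $\f\psi\in\tau(x)$ has no witness.} Let $y\geq x$ be the last world on the history of $x$ whose type contains $\f\psi$. If $y$ is last on the history, prolong it by (M1) with a type containing $\psi$. Otherwise, the type of the next world contains neither $\psi$ nor $\f\psi$. Insert a moment between the two, with the colour and mosaics given by (M3), and give this history the type $t''$ there. Every other history through the new moment receives a type by $\rho\subseteq\rho_1\circ\rho_2$.

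\item \emph{A formula $\p\psi\in\tau(x)$ has no witness.} Let $y\leq x$ be the first world on the history of $x$ whose type contains $\p\psi$. If $y$ is not at the root, use (M3) as in case 3. Otherwise, insert a new root by (M2), giving this history a type that contains $\psi$. The other histories receive types because $\rho$ has full range.
\end{enumerate}

Each repair yields a network, changes no existing type or colour, and is permanent. Schedule the repairs so that every defect is eventually removed, and take the union. For $\alpha=i$ or $Ag$, let $\R_\alpha$ relate worlds at the same moment whose types are $\approx_\alpha$-equivalent. Then $\R_{Ag}\subseteq\R_i\subseteq\R_\Box$.

Suppose two histories share a moment later than $\mu$. In some finite network they share an immediate successor of $\mu$. Their types at $\mu$ then lie in the domain of one mosaic, and so are $\approx_{Ag}$-equivalent. Hence the union is a tree frame. It is serial by case 2. It satisfies (C2) by case 1 and the definition of a colour. It is therefore a weak $\tstit$-frame. Since $\prec$ is transitive, $x<y$ implies $\tau(x)\prec\tau(y)$.

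Make $p$ true at $x$ iff $p\in\tau(x)$. By induction, every formula in $\tau(x)$ is true at $x$. The propositional cases follow from (S1). The box cases follow from the markers and the definitions of $\approx_\alpha$ and $\prec$. The non-temporal diamonds follow from case 1 and the definition of a colour, and $\f$ and $\p$ follow from cases 3 and 4. In particular, $\chi$ is true at the initial world. \qed

\end{document}
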